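# A Kesten–Stigum transition in the time horizon of dynamic message passing for the origin of an epidemic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for how long the dynamic message-passing (DMP) estimator of Lokhov, Mézard, Ohta and Zdeborová can find the origin of an outbreak. We treat the SIR model with deterministic recovery and transmission probability $\lambda=(c-1)^{-a}$ on a random $c$-regular graph with $N$ nodes. The snapshot is complete and is taken at a known time $t\sim\tau\log_{c-1}N$ before saturation. Leaving aside the boundary values $a=1/2$, $\tau=1$ and $\tau=\tau_*$, we prove that the rank of the origin stays bounded in probability exactly when $\tau<\tau_*$. Here $\tau_*=1$ if $(c-1)\lambda^2<1$, and $\tau_*=(3+a)/(3-a^2)$ if $(c-1)\lambda^2>1$, so the horizon jumps at the Kesten–Stigum point. Just past the horizon, the rank is polynomially large in the first phase. In the second phase it is bounded if the outbreak is larger than expected, and polynomially large if it is smaller.

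## I. Introduction

Tracing an epidemic back to its first case is an inference problem whose exact likelihood is usually out of reach. Lokhov, Mézard, Ohta and Zdeborová [1] replaced it by a product of one-node marginals, computed by dynamic message passing. In their simulations this estimator beat the centrality measures, with one exception. On 4-regular random graphs with deterministic recovery, the Jordan center did better for $0.3<\lambda<0.58$.

The lower end of that window is close to the epidemic threshold $1/3$. The upper end is close to $1/\sqrt3=0.577\ldots$, where $(c-1)\lambda^2=1$. This is the Kesten–Stigum condition [7], although the model has no hidden labels to reconstruct. Does the estimator have a phase transition there?

Existing guarantees concern other estimators. Rumor centrality and the Jordan center have been analyzed on trees [2,3]. Berenbrink et al. [4] treat deterministic recovery on regular and Galton–Watson trees, which covers sparse random graphs for $o(\log N)$ steps. Zhu and Ying [5] show that the Jordan center succeeds up to two thirds of the saturation time on Erdős–Rényi graphs of mean degree above $3\log N$. Closest to our question, Altarelli et al. [6] give small trees on which the product of marginals misplaces the origin. We know of no published asymptotic analysis of the DMP ranking on graphs with cycles.

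In this paper we determine the time horizon of DMP on random regular graphs, for deterministic recovery and a complete snapshot of known age. It jumps at $(c-1)\lambda^2=1$. Below this point, once the age exceeds the diameter, the score is dominated by recovered nodes near the candidate, and many early cases look better than the origin. Above it, the score is dominated by the epidemic front. It then fails later and for another reason: candidates on short cycles predict a smaller outbreak, and are rewarded when the outbreak happens to be small. The Jordan center suffers from neither effect.

The proof combines martingale expansions in the style of [7,8] with spectral results of Friedman [9] and of Huang and Yau [10].

## II. Spreading model and estimators

### A. Spreading model

Let $G$ be a uniform random $c$-regular graph on $N$ nodes, with $c\ge3$ fixed. A uniformly chosen node $o$ is infected at time 0. An infected node transmits along each edge independently with probability $\lambda$, and recovers after one step. At time $t$ we observe the sets $S,I,R$ of susceptible, infected and recovered nodes. Put
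$$b=c-1,\qquad \lambda=b^{-a},\qquad m=b\lambda,\qquad \kappa=b\lambda^2,\qquad L=\log_bN .$$
We fix $0<a<1$ and assume $t/L\to\tau\in(0,1/(1-a))$. The scale and density of the outbreak are
$$n=m^t,\qquad \rho=n/N=N^{-\beta+o(1)},\qquad \beta=1-(1-a)\tau>0 .$$
Let $\nu_0=1$ and $\nu_s=cb^{s-1}$. Then $\hat W=|I|/(\lambda^t\nu_t)$ compares $|I|$ with its expectation on the regular tree.

### B. Estimators and main result

For a candidate origin $v$ and recovery probability 1, the DMP equations of [1] reduce to
$$P_S^{i\to j}(s+1)=\mathbf 1_{i\ne v}\prod_{l\in\partial i\setminus j}\big[1-\lambda+\lambda P_S^{l\to i}(s)\big],\qquad P_S^{i\to j}(0)=\mathbf 1_{i\neq v}. \tag{1}$$
The marginal $P_S^i(s+1)$ is the same product over all of $\partial i$. At time $t$ one has $P_R^i=1-P_S^i(t-1)$ and $P_I^i=P_S^i(t-1)-P_S^i(t)$. The energy of $v$ is
$$E(v)=-\sum_{j\in S}\log P_S^j-\sum_{j\in I}\log P_I^j-\sum_{j\in R}\log P_R^j .$$
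It is infinite unless $v\in R$. The *rank* is the number of $v$ with $E(v)<E(o)$. We say that DMP *localizes* on an event $\mathcal A$ if
$$\lim_{D\to\infty}\limsup_{N\to\infty}\ \mathbb P\big(\mathcal A,\ \exists v:\ E(v)\le E(o),\ d(o,v)>D\big)=0 .$$
If no event is named, $\mathcal A$ is the whole space. Localization implies a bounded rank. Define
$$\tau_*=1\quad\text{if } a>\tfrac12\ (\kappa<1),\qquad\qquad \tau_*=\frac{3+a}{3-a^2}\quad\text{if } a<\tfrac12\ (\kappa>1).$$

**Theorem 1.** *Let $a\ne1/2$, $0<\tau<1/(1-a)$ and $\varepsilon>0$, and condition on $I\neq\emptyset$.*

1. *If $\tau<\tau_*$ and $\tau\ne1$, DMP localizes.*
2. *If $a>1/2$ and $1<\tau<1/(1-a^2)$, the rank is at least $N^{(1-a)(\tau-1)/a-\varepsilon}$ with probability tending to one.*
3. *If $\tau>\tau_*$, there is $\chi>0$ such that $\mathbb P(\hat W\le1-\varepsilon,\ \mathrm{rank}<N^\chi)\to0$.*
4. *If $a<1/2$ and $\tau_*<\tau<2/(2-a)$, DMP localizes on $\{\hat W\ge1+\varepsilon\}$.*

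For small $\varepsilon$, both $\{\hat W\le1-\varepsilon\}$ and $\{\hat W\ge1+\varepsilon\}$ have probability bounded away from zero. Hence $\tau_*$ is the exact horizon. It jumps from $1$ to $14/11$ at $\kappa=1$, and always precedes saturation.

As in [1], the Jordan centrality $J(v)$ is the eccentricity of $v$ in the subgraph induced by $I\cup R$. Appendix B proves the following benchmark.

**Proposition 2.** *For $0<a<1$ and $0<\tau<1/(1-a)$, conditionally on $I\ne\emptyset$, the ranking by $J$ localizes.*

We write $X\prec Y$ if $X\le N^{\varepsilon}Y$ for every $\varepsilon>0$, and $X\ll Y$ if $X\le N^{-\eta}Y$ for some $\eta>0$. For random quantities these hold with probability tending to one (whp), uniformly in the node. The constants $C$ and $\eta$ may change between lines, and $\|\cdot\|$ is the Euclidean norm.

## III. Epidemic and messages as sums over walks

### A. Walks in the contact network

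All walks are nonbacktracking. Let $A_s(u,v)$ count walks of length $s$ from $u$ to $v$, and set $\tilde A_s(u,v)=A_s(u,v)-\nu_s/N$. For a directed edge $e$, let $A_s(e,v)$ count its $s$-step continuations ending at $v$. Let $g(v)$ be the least $s\ge1$ with $A_s(v,v)>0$. On any $c$-regular graph,
$$A_s(e,\cdot)=\sum_{i=0}^s(-1)^iA_{s-i}(w_i,\cdot),\qquad A_rA_s=\sum_\ell\alpha^\ell_{rs}A_\ell . \tag{2}$$
Here $w_i$ alternates between the head and the tail of $e$, starting with the head. The coefficients satisfy $0\le\alpha_{rs}^\ell\le Cb^{(r+s-\ell)/2}$ and $\alpha^0_{rs}=\nu_r\mathbf 1_{r=s}$. Both identities survive centering.

**Lemma 3.** *Whp, uniformly over nodes, edges and $s\le CL$:*

- (G1) *The operator norm of $\tilde A_s$ is $\prec b^{s/2}$.*
- (G2) *$A_s(u,v)\prec1+b^s/N$, and $\#\{v:g(v)\le s\}\prec b^s$.*
- (G3) *If $s\ge(1+\varepsilon)L$, then $A_s(e,v)\ge(1-N^{-\eta})b^s/N$. At most $(1+N^{-\eta})\nu_s/N$ walks of length $s$ from $u$ to $v$ are self-avoiding. The total number of self-intersecting walks of length $s$ is $\prec b^s$.*
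- (G4) *If $s\le3L$, then $|\tilde A_s(u,v)|\le2+N^{-\eta}b^{s/2}$.*

The proof is in Appendix A. We measure the cycles near $v$ by
$$\delta(v)=\sum_{\ell=1}^{2t}(\lambda/b)^{\ell/2}A_\ell(v,v).$$
By (G2), $\delta(v)\prec(\lambda/b)^{g(v)/2}\mathbf 1_{g(v)\le 2t}+\rho$, and the average of $\delta$ is $\prec\rho$. Averaged over $o$, a given node is in $R$ with probability at most $C\rho$. Thus whp
$$\delta(o)\prec\rho,\quad g(o)\ge(1-o(1))L,\quad \min_{v\in R}g(v)\ge(\beta-o(1))L,\quad \max_{v\in R}\delta(v)\prec\rho^{(1+a)/2}. \tag{3}$$

### B. Branching approximation

Let $\mathbb T$ be the tree of walks from $o$, and let $\pi$ send a walk to its endpoint. Open each edge of $\mathbb T$ with probability $\lambda$. The cluster $\mathcal T$ of the root is a Galton–Watson tree with generations $\mathcal T_r$ and filtration $\mathcal F_r$.

We use standard facts about it [15]. The ratio $|\mathcal T_r|/(\lambda^r\nu_r)$ is bounded in every $L^p$. It converges to a limit $W$, which is positive on survival, unbounded, and takes arbitrarily small positive values.

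Scan $\mathcal T$ breadth-first. The root is *genuine*. Another particle is genuine if its parent is, and no earlier genuine particle has the same image. The genuine particles of generation $r$ realize the nodes infected at time $r$.

Every other particle is, or descends from, a particle $x$ with a genuine parent and $\pi x=\pi x'$ for an earlier genuine $x'$. Let $z$ be their last common ancestor, at distances $r\ge r'$ from them. The two branches form a closed walk at $\pi z$, and $\lambda^{r+r'}m^{-r}\le(\lambda/b)^{(r+r')/2}$. So the expected number of nongenuine particles up to generation $k\le t$ is at most $C\sum_{i\le k}m^{k-i}\lambda^i(A_i\delta)(o)$. Averaging over $o$ gives
$$\#\{\text{nongenuine particles up to generation }k\}\prec m^k\rho . \tag{4}$$
In particular $\hat W=W+o(1)$, and we may work on $\{W>0\}$.

For a function $f$ on the nodes, with average $\bar f$, put $Z_r(f)=\sum_{x\in\mathcal T_r}f(\pi x)$ and $Z^\circ_r(f)=Z_r(f-\bar f)$. The subscript $<t$ denotes a sum over $r<t$.

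When $\tau>1$, define $s_*$ by $\lambda^{s_*}=\rho$. Then $s_*/L\to\beta/a<1$. The scale of the signal will be
$$\sigma=\kappa^t/\rho=N\lambda^t\quad(\kappa>1),\qquad\qquad \sigma=\kappa^{s_*}/\rho=m^{s_*}\quad(\kappa<1).$$

**Lemma 4.** *Let $\tau>1$ and $r\le t$. Fix $G$ and $o$, and let $\bar f=0$.*

(a) *If $\kappa<1$, then $\mathbb EZ_r(f)^2\prec(\kappa^r+\rho)\|f\|^2$. The same holds for the cluster hanging from a single edge.*

(b) *If $\kappa>1$ and $k\le r$, then $|Z_r(f)-\mathbb E[Z_r(f)|\mathcal F_k]|\prec\kappa^{(r-k)/2}\|f\|$.*

(c) *Let $T\ge\sigma$, and assume $|f|\prec1$ if $\kappa<1$. Then $\rho\|f\|^2\prec T$ implies $|Z_r(f)|\prec T$. The same holds with $\ll$ in both places.*

*Parts (b) and (c) hold in every $L^p$, and hence simultaneously for polynomially many $f$.*

*Proof.* By (G1), $|\mathbb EZ_r(f)|\prec\kappa^{r/2}\|f\|$. Let $f_i(e)=\lambda^{r-i}\sum_jA_{r-i}(e,j)f(j)$, and let $f_i^\sharp(w)$ be the sum of $f_i(e)^2$ over the edges leaving $w$. By (2) and (G1), $\|f_i^\sharp\|_1\prec\kappa^{r-i}\|f\|^2$.

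The $i$-th martingale increment of $Z_r(f)$ is a conditionally independent sum of terms $(\mathbf 1_{\rm open}-\lambda)f_i(e)$. Its squared $L^p$ norm is therefore at most $C_p\|Z_{i-1}(f^\sharp_i)\|_{L^{p/2}}$. By (G2), the entries of $\lambda^uA_u$ are $\prec\lambda^u+\rho$. Since $\lambda<\kappa$, the case $p=2$ gives (a).

To bound a higher moment, add the particles one at a time, as in the tree-graph inequality [14]. Each branches off the previous paths at one of $O(t)$ places, so
$$\|Z_{i-1}(f_i^\sharp)\|_{L^{p/2}}\prec\max_{u<i}\|\lambda^uA_uf_i^\sharp\|_\infty\prec\max_{u<i}(\lambda^u+\rho)\kappa^{r-i}\|f\|^2 .$$
This gives (b), and (c) for $\kappa>1$.

If $|f|\prec1$, we also have $\|\lambda^uA_uf^\sharp_i\|_\infty\prec m^{u+2(r-i)}$ and $|\mathbb EZ_r(f)|\prec m^r$. Use these bounds when $u+r-i\le y$ and $r\le y$, respectively. For $\kappa<1$ this yields
$$\|Z_r(f)\|_{L^p}^2\prec m^{2y}+(\kappa^y+\rho)\|f\|^2 .$$
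Take $y=s_*$ for the first claim of (c), and $y=s_*-\varepsilon L$ with $\varepsilon$ small for the second. ∎

### C. Dynamic message-passing marginals

Like the equations of [13], recursion (1) is exact on a tree. It therefore describes percolation on the tree of walks from $j$, with every copy of $v$ acting as a source. The marginals $P_I^j$ and $P^j_R$ are the probabilities that the nearest copy in the cluster of the root has depth $t$, and depth less than $t$.

By a union bound, $P_q^j\le Y_q(j)$ for $q\in\{I,R\}$, where
$$Y_I(j)=\lambda^tA_t(v,j),\qquad Y_R(j)=\sum_{s<t}\lambda^sA_s(v,j).$$
The averages $y_q$ of these functions are of order $\rho$ and do not depend on $v$. Define the deficits
$$\Gamma_q(v)=\sum_j\big(Y_q(j)-P_q^j\big),\qquad\Gamma=\Gamma_I+\Gamma_R .$$

**Lemma 5.** *Let $\tau>1$.*

(a) *$\Gamma(v)\le Cn\delta(v)$. If $v$ lies on a cycle of length $2\ell+1$ with $\ell+2\le t$, then $\Gamma(v)\ge n(\lambda/b)^\ell/b^2$.*

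(b) *Let $g(v)\ge\beta L/2$ and $k=\lfloor\varepsilon L\rfloor$, with $\varepsilon$ small. Then $1-P_q^j/Y_q(j)\ll1$ whenever $d(v,j)\ge3k$. Moreover, $P_I^j,P_R^j\ge N^{-C}$ for all $j\ne v$.*

*Proof.* (a) Let $\gamma$ be a walk from $v$ to $j$. Given that $\gamma$ is open, the probability of another open walk that is no longer than $\gamma$ is at most
$$\Delta(\gamma)=\sum_{1\le r\le|\gamma|}\ \sum_{0\le r'\le r}\lambda^{r'}\,\#\{\text{walks }v\to\gamma_r\text{ of length }r'\text{ not ending with }\gamma_{r-1}\gamma_r\}.$$
The events that $\gamma$ is the unique shortest open walk are disjoint. Hence $Y_q(j)-P_q^j\le\sum_\gamma\lambda^{|\gamma|}\min(1,\Delta(\gamma))$. Each term of $\Delta$ closes a walk of length $r+r'$ at $v$, and summing as in (4) gives the upper bound.

For the lower bound, let $\gamma$ have length $t$, follow the cycle for $\ell+1$ steps, and then leave it. There are at least $b^{t-\ell-2}$ such walks. For each, the other arc provides a shorter open walk with conditional probability $\lambda^\ell$.

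(b) Take $\varepsilon$ so small that $g(v)\ge8k/a$ and $t-5k\ge(1+\varepsilon)L$. If $\gamma$ does not return to the ball of radius $k$ around $v$ after step $k$, only $r'>k$ contributes to $\Delta(\gamma)$. Then $\Delta(\gamma)\prec\lambda^k+\rho$.

Let $d=d(v,j)\ge3k$. A return occurs at a step $r\ge g(v)-k$, with at least $d-k$ steps remaining. By (G2), the returning walks of length $s$ number $\prec b^k(1+b^{s-2k}/N)$, and there are none if $s<d+g(v)-2k$. By (G3), their total weight is $\ll\rho\le CY_I(j)$ for $q=I$. For $q=R$ it is $\ll\lambda^d+\rho\le CY_R(j)$. This proves the first claim.

It remains to treat $0<d<3k$. Clearly $P^j_R\ge\lambda^t$. Extend the geodesic from $v$ to $j$ outward to distance $3k$. By (G3), its last edge has at least $b^{t'}/2N$ continuations of length $t'=t-3k+d$ ending at $v$. By (G2), only $\prec1+b^{t'-3k}/N$ of them visit $v$ earlier. So some walk of length $t$ from $j$ reaches $v$ only at its end. Opening it and closing all adjacent edges gives $P_I^j\ge\lambda^t(1-\lambda)^{c(t+1)}$. ∎

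## IV. Energy of a candidate origin

Throughout this section $\tau>1$. Write
$$Y_q=y_q(1+\xi^q_v),\qquad f_v^q=\log(1+\xi^q_v),\qquad\Lambda(v)=Z_t(f^I_v)+Z_{<t}(f^R_v).$$
By (G3), $\xi^q_v\ge-N^{-\eta}$. By (G1), $\rho\|\xi^I_v\|^2\prec\kappa^t/\rho$, and the same holds for $\xi_v^R$ if $\kappa>1$.

If $\kappa<1$ and $s_*\le s_1<t$, split $\xi^R_v=\xi^{\rm near}+\xi^{\rm far}$, where $\xi^{\rm near}=\sum_{s\le s_1}\lambda^sA_s(v,\cdot)/y_R$. Then
$$\rho\|\xi^{\rm near}\|_1\le Cm^{s_1},\qquad \rho\|\xi^{\rm far}\|^2\prec\kappa^{s_1}/\rho+m^{2s_1}/n . \tag{5}$$

Let $\psi(x)=x-\log(1+x)$. For $x\ge-1/2$ it is comparable to $\min(|x|,x^2)$, and $\log^2(1+x)\le C\psi(x)$. Taking $s_1=\lceil s_*\rceil$ when $\kappa<1$, we find in both phases that $\rho\sum_j\psi(\xi^q_v(j))\prec\sigma$. Since $\xi^q_v$ has zero sum, Lemma 4(c) gives
$$|\Lambda(v)|\prec\sigma\quad\text{for all }v. \tag{6}$$

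**Proposition 6.** *There is $C_0$, independent of $v$, such that whp, uniformly over $v\in R$,*
$$-E(v)\ \ge\ C_0+\Lambda(v)+(1-W+o(1))\,\Gamma(v)+o(\sigma)+O_\prec(n\rho). \tag{7}$$
*Equality holds if $\kappa>1$ or $v=o$.*

*Proof.* Put $U_j=P_I^j+P_R^j$, which is at most $1-(1-\lambda)^c$ for $j\ne v$. The susceptible nodes contribute
$$\sum_{j\in S}\log(1-U_j)=-N(y_I+y_R)+\Gamma(v)+\sum_{j\in I\cup R}U_j+O(\|Y_I+Y_R\|^2).$$
By (G1), the last term is $\prec n\rho+1+\kappa^t$, and $1+\kappa^t\ll\sigma$.

The sum over $I\cup R$ is nonnegative. Since $U_j\prec\rho+\lambda^{d(v,j)}$, it is $\prec n\rho+m^{s_*}$, and $m^{s_*}\ll\sigma$ when $\kappa>1$. For $v=o$, its expectation is at most $\|Y_I+Y_R\|^2$. So it is negligible in both cases where equality is claimed.

For the other nodes, write $\log P_q^j=\log y_q+f_v^q(j)+h^q(j)$, with $h^q\le0$ and the convention $h^I(v)=0$. By (3) and Lemma 5(b), $|f^q_v|,|h^q|\prec1$. By (4), replacing $I$ and $R$ with $\mathcal T_t$ and $\mathcal T_{<t}$ therefore costs $O_\prec(n\rho)$. The terms $f^q_v$ then give $\Lambda(v)$.

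Outside a ball with $O(b^{3k})$ nodes, $|h^q|\ll1$ and $y_q|h^q|\le(1+o(1))(Y_q-P_q)$. For small $k/L$ this gives
$$y_q\|h^q\|_1\le(1+o(1))\Gamma_q+O(1),\qquad \rho\|h^q\|^2\ll\sigma+\Gamma .$$
By Lemma 4(c), the terms $h^q$ contribute $-(W+o(1))\sum_qy_q\|h^q\|_1+o(\sigma+\Gamma)$. This proves (7).

For $v=o$ we have $\Gamma(o)\prec n\rho$, so equality follows. For $\kappa>1$, use $Y_q-P_q\le Y_q|h^q|$ and Cauchy–Schwarz:
$$\Gamma_q\le y_q\|h^q\|_1+y_q\|\xi_v^q\|\,\|h^q\|+O(1)=y_q\|h^q\|_1+o(\sigma+\Gamma).$$
This gives the reverse inequality. ∎

The theorem now rests on a comparison of the signal $\sigma$, the cycle bias $n\rho^{(1+a)/2}$ and the collision error $n\rho$. Comparing exponents gives
$$\begin{aligned}
\kappa>1:&\quad n\rho^{(1+a)/2}\ll\sigma\iff\tau<\tau_*,\qquad n\rho\ll\sigma\iff\tau<2/(2-a),\\
\kappa<1:&\quad n\rho\ll\sigma\iff\tau<1/(1-a^2).
\end{aligned}\tag{8}$$

## V. Performance of the estimator

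### A. Comparison with the tree, and times below the diameter

Let $k=\lfloor\varepsilon L\rfloor$ with $\varepsilon$ small, and let $D=d(o,v)$. If $D\le L/5$, let $\tilde v$ be the copy of $v$ at depth $D$ in $\mathbb T$. Let $K_{rs}(v)$ count the particles of $\mathcal T_r$ at distance $s$ from $\tilde v$. If $D>L/5$, set $K_{rs}(v)=0$.

These particles lie $(r+s-D)/2$ generations below a fixed node on the path to $\tilde v$. Hence
$$\|K_{rs}(v)\|_{L^p}\le C_p\,m^{(r+s-D)/2},\qquad K_{rs}(v)=0\text{ unless }r\le s+D. \tag{9}$$

For $w\in\mathbb T$ of depth at most $k$, and for $\ell\le3L$,
$$|\tilde A_\ell(\pi w,v)-\mathbf 1_{d(w,\tilde v)=\ell}|\le N^{-\eta}b^{\ell/2}, \tag{10}$$
where the indicator is zero if $D>L/5$. For $\ell\le L/10$ this holds because the ball of radius $L/5$ around $o$ is a tree. For larger $\ell$ it follows from (G4).

Apply (2) both in $G$ and in $\mathbb T$, and sum (10) over $\mathcal T_k$. The total error is $\prec N^{-\eta}b^{k/2}\lambda^rb^{(r+s)/2}$. Choosing $\varepsilon<\eta$, we obtain for $r\ge k$ and $r+s\le3L$
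$$\big|\mathbb E[Z_r(\tilde A_s(v,\cdot))-K_{rs}(v)\,|\,\mathcal F_k]\big|\ll\lambda^rb^{(r+s)/2}. \tag{11}$$

We shall use the following union bound twice. Suppose $\|X_v\|_{L^p}\le C_p\theta^{d(o,v)}$ for every $p$, with $\theta<1$. Then for fixed $x>0$ and large $p$,
$$\mathbb P(\exists v:\ d(o,v)>D_0,\ X_v\ge x)\le\sum_{D>D_0}\nu_D(C_p\theta^D/x)^p\longrightarrow0\quad(D_0\to\infty). \tag{12}$$

Now let $\tau<1$, and put $f=\min(1,A_t(v,\cdot))$. If $E(v)<\infty$, then $f=1$ on $I$, so $Z_t(f)\ge|I|\ge(W-o(1))n$.

Given $\mathcal F_k$, the variable $Z_t(f)$ is a sum of $|\mathcal T_k|$ independent terms with $L^p$ norms $O(m^{t-k})$. It is thus within $O_\prec(nm^{-k/2})$ of its conditional mean, uniformly in $v$. By (11) and $\nu_t\ll N$, that mean is at most $\mathbb E[K_{tt}(v)|\mathcal F_k]+o(n)$. Now (9) and (12) confine all candidates of finite energy to a bounded ball. This proves part 1 for $\tau<1$.

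### B. Above the Kesten–Stigum point

Let $\kappa>1$ and $1<\tau<2/(2-a)$, so that $2t<3L$. We have $\Lambda(v)\le X(v):=Z_t(\xi^I_v)+Z_{<t}(\xi^R_v)$. Apply Lemma 4(b) and (11) to the generations $r\ge k$. The earlier ones contribute $\prec m^k/\rho\ll\sigma$. Uniformly in $v$,
$$X(v)=\hat X(v)+o(\sigma),\qquad \hat X(v)=\mathbb E\Big[\frac{\lambda^tK_{tt}(v)}{y_I}+\sum_{r,s<t}\frac{\lambda^sK_{rs}(v)}{y_R}\,\Big|\,\mathcal F_k\Big].$$
By (9), $\lambda^s\|K_{rs}(v)\|_{L^p}\le C_p\kappa^{(r+s-D)/2}$. Therefore
$$\|\hat X(v)\|_{L^p}\le C_p\,\sigma\,\kappa^{-D/2}. \tag{13}$$

At the origin, $\hat X(o)=(W+o(1))\sigma_+$, where
$$\sigma_+=\lambda^{2t}\nu_t/y_I+\sum_{s<t}\lambda^{2s}\nu_s/y_R\asymp\sigma .$$
We claim that the logarithm costs at most half of this:
$$X(o)-\Lambda(o)=Z_t(\psi(\xi^I_o))+Z_{<t}(\psi(\xi^R_o))\le(W/2+o(1))\sigma_+ . \tag{14}$$

By (2) and (10), $\sum_qy_q\|\xi^q_o\|^2=(1+o(1))\sigma_+$. Also $\psi(\xi_o^q)\le(1/2+o(1))(\xi_o^q)^2$, because $\xi_o^q\ge-o(1)$. So the averages of $\psi(\xi^q_o)$ contribute at most the right side of (14).

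For the fluctuations, split $\xi_o^q=\xi'+\xi''$, where $\xi''$ collects the centered terms with $s<(1+\varepsilon)L$. Then $\rho\|\xi''\|^2\ll\sigma$ by (G1). By (G3) and the uniform choice of $o$,
$$-N^{-\eta}\le\xi'\le N^{-\eta}+\zeta,\qquad \zeta\ge0,\quad\|\zeta\|_1\prec1,$$
where $\zeta$ accounts for the self-intersecting walks. Hence $\psi(\xi_o^q)\le C(N^{-\eta}|\xi'|+\zeta+|\xi''|)$, and $\rho\|\psi(\xi_o^q)\|^2\ll\sigma$. Lemma 4(c) now proves (14).

By Proposition 6 and (8), $-E(o)\ge C_0+(W/2-o(1))\sigma_+$. Next consider the term $(1-W+o(1))\Gamma(v)$. If $\tau<\tau_*$, it is $o(\sigma)$ throughout $R$, by (3), (8) and Lemma 5(a). On $\{\hat W\ge1+\varepsilon\}$, it is nonpositive.

In either case, $E(v)\le E(o)$ forces $\hat X(v)\ge W\sigma_+/3$. Equations (12) and (13) complete part 1 and prove part 4.

### C. Below the Kesten–Stigum point

Let $\kappa<1$ and $1<\tau<1/(1-a^2)$, so that $n\rho\ll\sigma$. Take $s_1=\lfloor s_*+\varepsilon L\rfloor$, with $\varepsilon$ so small that $b^{s_1}\ll N$ and $m^{2s_1}\ll n\sigma$. Set
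$$F_v=\log(1+\xi^{\rm near}),\qquad\varphi_s=\log(1+\lambda^s/y_R),\qquad\sigma_-=\sum_{s\le s_1}\varphi_s\lambda^s\nu_s\asymp\sigma .$$

We first show that only $F_v$ matters. By (5), both $\rho\|\xi^{\rm far}\|^2$ and $\rho\|\xi^I_v\|^2$ are $\ll\sigma$. Moreover,
$$|f^R_v-F_v|\le2|\xi^{\rm far}|,\qquad|\psi(\xi_v^R)-\psi(\xi^{\rm near})|\le2|\xi^{\rm far}|\big(\min(1,|\xi_v^R|)+|\xi^{\rm far}|\big).$$
Lemma 4(c) and Cauchy–Schwarz give
$$\Lambda(v)=Z^\circ_{<t}(F_v)-\frac{|\mathcal T_{<t}|}N\sum_j\psi(\xi^{\rm near}(j))+o(\sigma).$$

Let $M_{rs}(v)$ count pairs of distinct walks from $v$, of lengths $r,s\le s_1$, with a common endpoint. For $v\in R$, (2), (3) and (G2) give
$$M_{rs}(v)=\sum_{\ell\ge1}\alpha^\ell_{rs}A_\ell(v,v)\prec b^{(r+s)/2}\big(b^{-g(v)/2}+b^{s_1}/N\big)\ll b^{(r+s)/2}.$$
The function $\varphi(x)=\log(1+x)$ satisfies
$$0\le\sum_i\varphi(x_i)-\varphi\Big(\sum_i x_i\Big)\le\sum_{i<j}\varphi(x_i)\varphi(x_j)\qquad(x_i\ge0).$$
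For two terms, compare mixed derivatives. The general case follows by induction and subadditivity.

Since $\varphi_sb^{s/2}\prec(\sigma/\rho)^{1/2}$, it follows that $\sum_jF_v(j)=\sum_{s\le s_1}\nu_s\varphi_s+o(\sigma/\rho)$. The sum of $\xi^{\rm near}$ does not depend on $v$. Thus, for some $C_1$ independent of $v\in R$,
$$\Lambda(v)=C_1+Z^\circ_{<t}(F_v)+o(\sigma). \tag{15}$$
Note also that $\rho\|F_v\|^2\prec\sigma$ and $0\le\bar F_v\le Cm^{s_1}/n$.

*The origin.* By Lemma 4(a), the generations $r>s_1$ contribute $o(\sigma)$ to $Z^\circ_{<t}(F_o)$. For $r\le s_1$, subadditivity bounds $Z^\circ_r(F_o)$ by $\varphi_r|\mathcal T_r|$ plus a nonnegative term of mean
$$\lambda^r\sum_s\varphi_sM_{rs}(o)\prec N^{-\eta}\kappa^{(r-s_*)/2}\sigma .$$
This mean is $\ll\sigma$ when $r\ge s_*-\eta L/2$. For smaller $r$, simply $Z_r(F_o)\prec m^r\ll\sigma$. Hence
$$Z^\circ_{<t}(F_o)\le(W+o(1))\sigma_- . \tag{16}$$

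*The competitors.* Let $k=t-1-s_1$. Fix $x\in\mathbb T$ at depth $k$, put $v=\pi x$, and condition on $x\in\mathcal T$. The cluster then consists of the path to $x$ and $O(t)$ independent side branches.

By Lemma 4(a), the generations beyond $s_1$ in these branches contribute $o(\sigma)$ to $Z_{<t}^\circ(F_v)$. Centering the remaining particles costs $\prec m^{2s_1}/n\ll\sigma$. Their uncentered values are nonnegative, and a descendant of $x$ at distance $s\le s_1$ has value at least $\varphi_s$. So, with conditional probability $1-o(1)$,
$$Z^\circ_{<t}(F_v)\ge(W_x-o(1))\sigma_- . \tag{17}$$
Here $W_x$ is the limit of the number of descendants of $x$ at distance $s$, divided by $\lambda^s\nu_s$.

By (4) and Markov's inequality, all but $o(m^k)$ particles $x\in\mathcal T_k$ are genuine, satisfy (17), and have $\Gamma(\pi x)\prec n\rho$. Given $\mathcal F_k$, the $W_x$ are independent, with a common unbounded law. For each fixed $w$, a positive proportion of them therefore exceed $w+1$.

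On $\{0<W\le w\}$, all these nodes beat the origin, by (7) and (15)–(17). Their number is of order $m^k=N^{(1-a)((\tau-1)/a-\varepsilon)+o(1)}$. Letting $w\to\infty$ proves part 2.

### D. Candidates on short cycles

In the cases of part 3 not covered by part 2, the same comparison of exponents as in (8) gives $\sigma+n\rho\ll n\rho^{(1+a)/2}$. Choose $\ell=\lfloor(\beta+\varepsilon')L/2\rfloor$, with $\varepsilon'<\beta$ so small that $b^{2\ell}\ll N$ and $\sigma+n\rho\ll n(\lambda/b)^\ell$.

On $\{\hat W\le1-\varepsilon\}$, every $v\in R$ on a cycle of length $2\ell+1$ beats the origin, by (6), (7) and Lemma 5(a). It remains to find many such nodes.

Work in the configuration model. It is simple with probability bounded below, so statements that hold whp transfer to $G$. Reveal only the transmissions up to time $t-1$. By (4), a number of order $n$ of recovered nodes still have $b\ge2$ unpaired half-edges.

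Perform $\lfloor nN^{-\varepsilon'/3}\rfloor$ trials, each at such a node that is still intact. From two of its half-edges grow trees of depth $\ell$, pruning at collisions. Then pair the terminal half-edges of the first tree.

The total number of revealed edges is $O(n+nN^{-\varepsilon'/3}b^\ell)\ll N$. So whp intact nodes remain available, and in each trial a given terminal half-edge is lost with conditional probability $o(1)$. With probability at least $1/2$, both trees keep half of their $b^\ell$ terminal half-edges. They are then joined with probability at least $b^{2\ell}/(CN)$.

The number of successes thus dominates a binomial variable of mean $N^{2\varepsilon'/3+o(1)}$. This proves part 3. ∎

## VI. Conclusion

With deterministic recovery on random regular graphs, DMP has a sharp time horizon, which is discontinuous at $(c-1)\lambda^2=1$. For $c=4$, the phase with the shorter horizon is $1/3<\lambda<1/\sqrt3$, which matches the window reported in [1]. The theorem is asymptotic and does not predict the crossing of two curves at finite size. Indeed, those simulations have $N=1000$ and $\tau\approx1.59$, past both horizons, and they infer $t$.

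Above the transition, the failure at $\tau_*$ comes from the nonlinearity of the message-passing equations. Replacing $P_q$ by $Y_q$ and omitting the susceptible nodes gives the score $\Lambda(v)+O_\prec(n\rho)$, up to a constant. By Sec. V B, this simpler score localizes for $a<1/2$ and $1<\tau<2/(2-a)$, whatever the size of the outbreak.

We have not treated random recovery times, unknown ages, partial snapshots, or the boundary values of $a$ and $\tau$. We expect the exponent in part 2 to be exact, but have proved only the lower bound.

## Appendix A: Walks in a random regular graph

We prove Lemma 3, using the configuration model for the counting arguments. Whp every ball of radius $L/5$ contains at most one cycle [11, Lemma 2.1]; call this *tangle-free*. Two nodes are then joined by at most two walks of any given length up to $L/5$. Cutting longer walks into pieces gives the following bound.

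(∗) A tangle-free subgraph with $x\ge2$ nodes has at most $x^{O(1)}$ walks of a given length $s\le CL$ between two given nodes.

**(G1).** With $H=A_1/\sqrt b$ and Chebyshev polynomials $U_s$,
$$b^{-s/2}A_s=Q_s(H),\qquad Q_s(z)=U_s(z/2)-U_{s-2}(z/2)/b .$$
Friedman's theorem [9] places all nontrivial eigenvalues of $H$ in $[-2-o(1),2+o(1)]$ whp. On this interval $|Q_s|\prec1$.

**(G2).** Let $s\le(1-\varepsilon)L$. Starting from $\{u,v\}$, build the union of all walks of length $s$ from $u$ to $v$ by adding ears. An ear is a segment of at most $s$ new edges that starts at a known node and stops on first meeting one.

The expected number of sequences of $h$ ears, over all $u,v$, is at most $N^2(Ch^2s^2b^s/N)^h$. This vanishes for $h=\lceil3/\varepsilon\rceil$. So the union has $O(s)$ nodes, and (∗) gives $A_s\prec1$. For longer walks, sum over the extra initial steps and let $\varepsilon\to0$.

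A walk of length at most $s$ from a given node intersects itself with probability $O(s^2/N)$. Markov's inequality gives the second claim of (G2) and the last claim of (G3).

**(G3), lower bound.** We adapt [11]. Let $\Pi_s$ be the $s$-step kernel of the nonbacktracking random walk on directed edges. It is doubly stochastic. It therefore suffices to show $\Pi_s\ge(1-N^{-\eta})/(cN)$ for one $s\le(1+\varepsilon)L$, with $\varepsilon$ small.

Let $k=\lfloor\varepsilon L/20\rfloor$ and $r=\lfloor(1+\varepsilon/2)L/2\rfloor$. Call $(e,e')$ *free* if the $k$-step explorations forward from $e$ and backward from $e'$ are disjoint trees. Continue both explorations to depth $r$, pruning at collisions.

Except with superpolynomially small probability, depth $i$ has $\prec1+b^{2i}/N$ collisions. Each removes a proportion $O(b^{-i})$ of the terminal half-edges, so the total loss is $\prec b^{-k}+b^r/N$. By a Chernoff bound, at least $(1-N^{-\eta})b^{2r+2}/(cN)$ edges join the two terminal sets. This is the desired bound on $\Pi_{2r+2}$, simultaneously for all free pairs.

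From an arbitrary pair, take $3k$ random steps forward from $e$ and backward from $e'$. By (G2), each possible end edge has probability $\prec b^{-3k}$. By tangle-freeness, only $\prec b^k$ end edges fail to start a tree. Only $O(b^{2k})$ end edges make one tree meet the other. The resulting pair is thus free with probability $1-O_\prec(b^{-k})$, which gives the bound for $s=2r+2+6k$.

**(G3), upper bound.** We use annealed walks, as in [12]. Let $B$ count the self-avoiding walks of length $s$ from $u$ to $v$. Run $p=\lfloor N^{\eta}\rfloor$ independent random walks from $u$, revealing edges as they are used. Let $\mathcal K$ be the graph revealed by the previous walks, and stop if it is not tangle-free.

Suppose the next walk is self-avoiding and ends at $v$. Either it stays in $\mathcal K$, which has probability at most $(ps)^{O(1)}/\nu_s$ by (∗). Or its last new edge lands on a half-edge unpaired in $\mathcal K$, and it then follows $\mathcal K$ to $v$.

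A given half-edge is hit with probability at most $1/(cN-2ps-1)$. Sum the probabilities of the final segment over its length and its initial half-edge. By time reversal, the sum is $c$ times a sum of probabilities of disjoint events, which specify where a walk from $v$ first leaves $\mathcal K$. It is therefore at most $c$, and
$$\mathbb E[B^p;\ \text{tangle-free}]\le\big(\nu_s/(N-ps)+(ps)^{O(1)}\big)^p .$$
Since $\nu_s/N\ge N^\varepsilon$, Markov's inequality with small $\eta$ gives $B\le(1+N^{-\eta/2})\nu_s/N$, except with superpolynomially small probability.

**(G4).** We use the local law of Huang and Yau [10, Theorem 4.2]. Take the balls of radius $\varepsilon_0L$ around $u$ and $v$, with $\varepsilon_0$ small. Complete their union to a $c$-regular graph by attaching infinite trees, and let $H'$ be its normalized adjacency operator. The law states that whp, for all $u,v$ and all $z$ in a bounded set with $|\mathrm{Im}\,z|\ge N^{-1/2}$,
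$$|(H-z)^{-1}_{uv}-(H'-z)^{-1}_{uv}|\le N^{-\eta}.$$

Each component of the completed graph has at most one cycle. So its walk counts are at most 2. Also $\|H'\|\le2$, by the Schur test with weights $b^{-\text{distance}/2}$ from the cycle, or from a root if there is none.

Integrate the difference of resolvents against $Q_s(z)$ around the ellipse $z=w+1/w$, $|w|=1+\theta$. For small fixed $\theta$, it encloses the spectrum of $H'$ and all eigenvalues of $H$ except the trivial one. On it $|Q_s|\le N^{\eta/2}$ for $s\le3L$. The arcs with $|\mathrm{Im}\,z|<N^{-1/2}$ have length $O(N^{-1/2})$, and both resolvents are bounded there. Hence $|b^{-s/2}\tilde A_s(u,v)-Q_s(H')_{uv}|\le CN^{-\eta/2}$, taking $\eta\le1/2$. This proves (G4). ∎

## Appendix B: The Jordan center

We prove Proposition 2. Let $\mathcal G$ be the subgraph induced by $I\cup R$. Choose $x_1,x_2$ independently and uniformly from $\mathcal T_t$. By (4), both are genuine whp. The depth $D$ of their last common ancestor is tight, because the expected number of pairs with $D\ge D_0$ is $O(n^2m^{-D_0})$.

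We claim that whp the only self-avoiding path of length at most $2t$ in $\mathcal G$ from $\pi x_1$ to $\pi x_2$ is the path in the infection tree. Put
$$\Phi=\sum_{x,x'\in\mathcal T_{\le t}}m^{-d(x,x')/2}.$$
Summing over the last common ancestor gives $\mathbb E\Phi\le C(t+1)n$.

A path with $h\ge1$ non-tree edges consists of $h+1$ tree segments of total length at most $2t$. There are at most $m^t\Phi^{h+1}$ choices of such segments. Given $\mathcal T$, reveal in the configuration model first the open edges at genuine particles, and then their remaining half-edges. Each non-tree edge of $\mathcal G$ appears when both of its ends are already known. Since only $o(N)$ edges are revealed, the $h$ required edges are present with probability at most $(C/N)^h$.

The expected number of pairs that violate the claim is thus at most
$$n\Phi\sum_{h\ge1}(C\Phi/N)^h\prec n^2\rho .$$
This is negligible against $|\mathcal T_t|^2$, which proves the claim.

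Now suppose $J(v)\le J(o)$, so that $J(v)\le t$. In a breadth-first tree of $\mathcal G$ rooted at $v$, let the paths to $\pi x_1$ and $\pi x_2$ separate at $u$. They yield a self-avoiding path from $\pi x_1$ to $\pi x_2$ of length at most $2t-2d_{\mathcal G}(v,u)$. By the claim it is the tree path, of length $2t-2D$, so $d_{\mathcal G}(v,u)\le D$.

Both parts of this path have length at most $t$, so $u$ is within $D$ of its midpoint. The midpoint has depth $D$. Hence $d(o,v)\le3D$. ∎
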